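\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\dom}{\mathcal{D}}

\title{Realizability in Social Networks with Hidden Nodes:\\ Easy for Two Products, Undecidable for Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the threshold model of Apt and Markakis, a social network with competing products can have many outcomes. We ask which sets of outcomes are possible when only some nodes are observed. Given a finite set of adoption patterns on the observed nodes, is there a network, with any finite number of hidden nodes, whose outcomes show exactly these patterns?

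For networks with two products this is the case iff the set has a greatest and a least element in a natural order, and then a network of polynomial size exists. For five or more products we prove that the problem is undecidable. This holds even for networks with uniform incoming weights, product independent thresholds and at most two products available to each node. Consequently, with five products no computable function of the number of observed nodes bounds the number of hidden nodes needed. The cases of three and four products remain open.
\end{abstract}

\section{Introduction}

\subsection{Background}

In a threshold model of diffusion an agent adopts a product once enough of its neighbours have done so \cite{Gra78,KKT03}. With one product and fixed thresholds, the order in which the agents move does not affect the result. Apt and Markakis \cite{AM14} introduced a model with several products in which it does, since an agent won by one product is lost to the others. They characterized the networks with a unique outcome and determined the complexity of several questions about the outcomes of a given network. Game theoretic versions of the model were studied in \cite{SA12,AMS13}.

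The last technical section of \cite{AM14} simplifies networks by adding nodes, in such a way that the outcomes do not change on the original nodes. This suggests regarding the behaviour of a network as the set of its outcomes restricted to some nodes of interest, and asking which behaviours exist. For example, suppose that we know all combinations of products that a panel of customers can end up with, and nothing about the people who influence them. Can these data be explained by threshold diffusion? To our knowledge this question has not been considered.

The closest work on diffusion concerns fitting a model on a \emph{given} set of nodes. Wang and Tong \cite{WT22} fit a synchronous competitive threshold model to observed cascades by linear programming. Chistikov et al.\ \cite{CEPT26} show that finding influencers consistent with observed majority updates is NP-hard. In such problems there are only finitely many essentially different candidates, so decidability is not at stake.

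In other areas, hidden components have had varying effects. Realizability has been studied in abstract argumentation \cite{DDLW15}, where auxiliary arguments allow one to enforce arbitrary sets of labellings under the preferred semantics \cite{Dyr14}. For correlations generated in a fixed causal network, the size of the hidden variables can be effectively bounded \cite{RGW18}. In contrast, wait-free solvability of finite distributed tasks is undecidable \cite{GK99,HR97}, and so is distributed synthesis \cite{PR79,PR90}. The processes in these last models run programs that react to what the other processes do. A product in a social network has no such ability: losing a node never enables it to do anything new. Moreover, a network has no inputs, and each node moves at most once.

\subsection{Contributions}

We call a set of adoption patterns \emph{realizable} if it is the set of restrictions of the outcomes of some network to the observed nodes. We prove the following.
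\begin{itemize}
\item A set is realizable by a network with two products iff it has a greatest and a least element (Section~\ref{sec:two}). This can be tested in polynomial time.
\item For any number of products, every outcome can be turned into every other one by steps in which at most one product loses nodes (Section~\ref{sec:switch}). This gives a further obstacle to realizability.
\item For five or more products realizability is undecidable, and the size of a smallest realizing network has no computable bound (Section~\ref{sec:five}).
\end{itemize}

The last item is our main result. It shows that no effectively checkable criterion describes the observable behaviours of the model.

We reduce from the periodic domino problem \cite{GK72}. The device of comparing the answers of two parties that receive separate inputs comes from games with imperfect information \cite{PR79,PR90}; see \cite{BB15} for a version with dominoes. Connectivity arguments are familiar from distributed computing, see, e.g., \cite{MW87}, and Lemma~\ref{lem:claims} resembles Dung's notion of defence \cite{Dun95}. The new task is to obtain inputs, time and separation of information from a model that has none of them. We show that a finite list of patterns can force all three to be present in the \emph{set of outcomes} of every network that realizes it.

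\section{Preliminaries}

We recall the model of \cite{AM14}. A \bfe{network} is a tuple $(G,P,p,\theta)$. Here $G$ is a finite directed graph without self-loops or parallel edges, with weights $w_{ji}\in[0,1]$, and $P$ is a finite set of products. The set $N(i)$ of \bfe{neighbours} of a node $i$ consists of the nodes with an edge to $i$, and $\sum_{j\in N(i)}w_{ji}\le 1$. Each node $i$ has a non-empty product set $p(i)\subseteq P$ and thresholds $\theta(i,t)\in(0,1]$ for $t\in p(i)$. The network is \bfe{equitable} if $w_{ji}=1/|N(i)|$ for all edges, and its thresholds are \bfe{product independent} if $\theta(i,t)$ does not depend on $t$.

Node $i$ has \bfe{adopted} $t$ if $p(i)=\{t\}$. It \bfe{can adopt} $t$ if $t\in p(i)$, $|p(i)|\ge2$, and either $N(i)=\emptyset$ or
\[
\sum_{j\in N(i),\ p(j)=\{t\}} w_{ji}\ \ge\ \theta(i,t).
\]
An adoption replaces $p(i)$ by $\{t\}$. Simultaneous adoptions can be carried out one by one, so we consider only single ones.

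Fix an initial network. A \bfe{state} is a network reachable from it by adoptions, and an \bfe{outcome} is a state in which no adoption is possible. We identify a state $x$ with the tuple $(x_t)_{t\in P}$, where $x_t$ is the set of nodes that have adopted $t$. We write $x\le y$, and say that $y$ is \bfe{above} $x$, if $x_t\subseteq y_t$ for all $t$. A set is \bfe{$t$-feasible} if it equals $x_t$ for a state $x$ reached by adoptions of $t$ alone.

\begin{lemma}\label{lem:basic}
\mbox{}
\begin{enumerate}[(i)]
\item A tuple $(x_t)_{t\in P}$ is a state iff its sets are pairwise disjoint and each $x_t$ is $t$-feasible.
\item The union of two $t$-feasible sets is $t$-feasible.
\item If $x\le y$ are distinct states, then a single adoption leads from $x$ to a state $x'\le y$. So the outcomes are the maximal states.
\item If $x$ is an outcome and a $t$-feasible set $X$ is disjoint from $x_s$ for all $s\ne t$, then $X\subseteq x_t$.
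\end{enumerate}
\end{lemma}
\begin{proof}
Whether an undecided node can adopt $t$ depends only on the set of adopters of $t$, and does so monotonically. So we may delete from a sequence of adoptions those of all products but one. We may also concatenate sequences for different products that use disjoint sets of nodes. This gives (i). For (ii), concatenate two sequences and omit repetitions. For (iii), choose $t$ with $x_t\neq y_t$ and take the first node outside $x_t$ in a sequence that produces $y_t$. It is undecided in $x$, because $x\le y$. For (iv), replacing $x_t$ by $x_t\cup X$ gives a state, and $x$ is maximal.
\end{proof}

By (ii), each product $s$ has a largest feasible set. We fix an outcome $top^s$ in which $s$ is adopted by this set. Thus $x_s\subseteq top^s_s$ for every state $x$.

\begin{definition}
A \bfe{pattern} on a finite set $T$ is a function $T\to P\cup\{\bot\}$. If $T$ is a set of nodes, the pattern of a state assigns to each $i\in T$ the product that $i$ has adopted, or $\bot$ if there is none. A network \bfe{realizes} a set $R$ of patterns on $T$ if its nodes include $T$ and $R$ is the set of patterns of its outcomes. The nodes outside $T$ are called \bfe{hidden}.
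\end{definition}

We study the following problem.

\medskip\noindent
\textbf{REALIZATION($k$):} Given a finite set $T$ and a set $R$ of patterns on $T$ over a set $P$ of $k$ products, determine whether some network with the set of products $P$ realizes $R$.

\section{Two products}\label{sec:two}

Let $P=\{t_1,t_2\}$. Put $t_2<\bot<t_1$ and order patterns pointwise.

\begin{theorem}\label{thm:two}
A set $R$ of patterns on a non-empty set $T$ is realized by a network with two products iff $R$ has a greatest and a least element. In that case $O(|T|\,|R|^2)$ nodes suffice. In particular, \textbf{\emph{REALIZATION(2)}} can be solved in polynomial time.
\end{theorem}
\begin{proof}
$(\Ra)$ Let $x=top^{t_1}$ and let $y$ be any outcome. Then $y_{t_1}\subseteq x_{t_1}$. So $x_{t_2}$ is disjoint from $y_{t_1}$, and $x_{t_2}\subseteq y_{t_2}$ by Lemma~\ref{lem:basic}(iv). Hence $x$ has the greatest pattern. Symmetrically, $top^{t_2}$ has the least one.

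$(\Leftarrow)$ Let $R=\{\rho_1,\dots,\rho_m\}$. For $I\subseteq\{1,\dots,m\}$ let $\rho(I)$ be the least pattern if $I=\emptyset$, the pattern $\rho_j$ if $I=\{j\}$, and the greatest pattern if $|I|\ge2$. This map is monotone and onto $R$. Take nodes $1,\dots,m$ with no neighbours and with product set $P$. In an outcome, a set $I$ of them adopts $t_1$ and the others adopt $t_2$, and every $I$ occurs. It suffices to arrange that the pattern is then $\rho(I)$.

A \emph{$t$-gate} is a node with product set $P$, equal incoming weights that sum to $\frac12$, and threshold $1$ for the product other than $t$. It never adopts that other product. With a suitable threshold for $t$, it adopts $t$ in an outcome iff all (respectively, some) of its neighbours do. Gates with constant behaviour are obtained from two further nodes that have initially adopted $t_1$ and $t_2$.

Fix $i\in T$. The condition $\rho(I)(i)=t_1$ is monotone in $I$, and its minimal true sets have at most two elements. So $O(m^2)$ $t_1$-gates compute it. The condition $\rho(I)(i)=t_2$ is monotone in the complement of $I$, and its minimal true sets are empty or omit at most one element. So $O(m)$ $t_2$-gates compute it. Give $i$ the product set $P$ and the two output gates as neighbours, with weights and thresholds $\frac12$. The two conditions exclude each other, so $i$ ends with the value $\rho(I)(i)$.
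\end{proof}

\section{Switching between outcomes}\label{sec:switch}

In this section the network and the number of products are arbitrary. The test for a unique outcome in \cite{AM14} looks for a node that could have adopted another product. We show that, by carrying out such changes, one can get from any outcome to any other.

\begin{definition}
An outcome $x'$ results from an outcome $x$ by a \bfe{switch} if for some product $s$ we have $x'_s\subseteq x_s$, and $x'_t\supseteq x_t$ for all $t\neq s$.
\end{definition}

\begin{theorem}\label{thm:switch}
Let $x$ and $y$ be outcomes above a state $z$. Then a sequence of switches leads from $x$ to $y$ through outcomes above $z$.
\end{theorem}
\begin{proof}
We use induction on the number of nodes that are undecided in $z$. If $z=y$, then $x=y$. Otherwise some node $i$ can adopt some product $t$ in $z$, giving a state $z'\le y$. By induction it suffices to get from $x$ to an outcome above $z'$ by at most one switch.

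If $i\in x_t$, then $x\geq z'$. Otherwise $i\in x_s$ for some $s\ne t$, since an undecided $i$ could adopt $t$ in $x$. Replace $x_s$ by $z_s$ and add $i$ to $x_t$. By Lemma~\ref{lem:basic}(i) and (ii) this gives a state above $z'$. Let $x'$ be an outcome above it. All sets of $x'$ other than $x'_s$ contain the corresponding sets of $x$. So $x'_s$ is disjoint from the latter sets, and $x'_s\subseteq x_s$ by Lemma~\ref{lem:basic}(iv).
\end{proof}

\begin{example}
In $R=\{(t_1,\bot,\bot),(\bot,t_2,t_3)\}$ each product has a greatest set of adopters. Still, no network realizes $R$. Indeed, some switch would have to lead from the second pattern to the first, and in it two products would lose a node.
\end{example}

We now derive the tools needed for the main result. A \bfe{label} is a node together with a product, called its \bfe{owner}. A state or a pattern \bfe{displays} the label if the node has adopted its owner. We use labels as propositional variables. A \bfe{condition} is a conjunction of clauses, each of which is a disjunction of labels with a common owner. A condition that holds in a state also holds in all states above it.

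\begin{definition}
Let $\Lambda$ be a condition. Two outcomes are \bfe{directly linked} by $\Lambda$ if both are above one state that satisfies $\Lambda$. We denote the transitive closure of this relation by $\sim_\Lambda$. It is an equivalence relation on the outcomes that satisfy $\Lambda$.
\end{definition}

One can think of the class of an outcome as a value that the hidden nodes store behind the condition $\Lambda$.

\begin{lemma}\label{lem:link}
If all outcomes above a state $z$ satisfy a condition $\Lambda$, then $x\sim_\Lambda y$ for any two of them.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:switch} we may assume that $y$ results from $x$ by one switch. Then for each product $t$ the set $x_t\cap y_t$ equals $x_t$ or $y_t$. So these sets form a state below $x$ and $y$. It satisfies $\Lambda$, because each clause concerns a single product.
\end{proof}

Let $s\ne t$ be products. For a state $x$, let $x^{s,t}$ be the tuple with $s$-component $x_s$ and $t$-component $x_t\cup top^s_t$, in which all other products have only their initial adopters. As $x_s\subseteq top^s_s$, the set $x_s$ is disjoint from $top^s_t$. So $x^{s,t}$ is a state. For each outcome $x$ fix an outcome $\Phi_{s,t}(x)$ above $x^{s,t}$.

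Call a label owned by $t$ \bfe{safe from $s$} if $top^s$ displays it. Then $\Phi_{s,t}(x)$ displays all labels of $s$ and $t$ that $x$ displays, and also all labels of $t$ that are safe from $s$.

\begin{lemma}\label{lem:transfer}
Let $\Lambda$ and $\Lambda'$ be conditions, where each label in $\Lambda$ is owned by $s$ or $t$.
\begin{enumerate}[(i)]
\item Let $\mu$ be a label of $t$ that is safe from $s$, and suppose that $\Lambda\wedge\mu\Ra\Lambda'$ holds in all outcomes. Then $x\sim_\Lambda y$ implies $\Phi_{s,t}(x)\sim_{\Lambda'}\Phi_{s,t}(y)$.
\item Suppose that $\Lambda\Ra\Lambda'$ holds in all outcomes. Then $x\sim_{\Lambda'}\Phi_{s,t}(x)$ for every outcome $x$ that satisfies $\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We may assume that $x$ and $y$ are above a state $z$ that satisfies $\Lambda$. The state $z^{s,t}$ satisfies $\Lambda\wedge\mu$, so all outcomes above it satisfy $\Lambda'$. Both $\Phi_{s,t}(x)$ and $\Phi_{s,t}(y)$ are above it, and Lemma~\ref{lem:link} applies.

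(ii) Apply Lemma~\ref{lem:link} to the state obtained from $x$ by undoing the adoptions of all products other than $s$ and $t$.
\end{proof}

\section{Five products}\label{sec:five}

Call a network \bfe{plain} if it is equitable, its thresholds are product independent, and each product set $p(i)$ is a subset of $\ZZ_5$ with at most two elements.

\begin{theorem}\label{thm:main}
\textbf{\emph{REALIZATION($k$)}} is undecidable for every $k\ge5$. For patterns over five products, the problem also remains undecidable if the network is required to be plain, or if it may use any number of additional products.
\end{theorem}

A \bfe{domino system} $\dom=(Q,Q_0,Q_1)$ consists of a finite non-empty set $Q$ of tiles and relations $Q_0,Q_1\subseteq Q\times Q$. Put $d_0=(1,0)$ and $d_1=(0,1)$. A \bfe{periodic tiling} is a map $\tau:\ZZ_\ell^2\to Q$, for some $\ell\ge1$, such that $(\tau(g),\tau(g+d_e))\in Q_e$ for all $g\in\ZZ_\ell^2$ and $e\in\{0,1\}$. We rely on one published result.

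\begin{theorem}[Gurevich and Koryakov \cite{GK72}]\label{thm:GK}
It is undecidable whether a given domino system has a periodic tiling.
\end{theorem}

\subsection{The specification}

Fix $\dom$. We first describe the idea. There are two \emph{registers}, each of which stores a position in the plane and shows only the tile at that position. There are also five \emph{phases} $n\in\ZZ_5$, and in phase $n$ the registers are kept by the products $2n$ and $2n+1$. Suppose that we retain the adopters of these two products, undo all other adoptions, and let product $2n+1$ reach a label $M_n$. Every resulting outcome will then contain a copy of the registers for the next phase. In one phase of each round a register also moves by $d_0$ or $d_1$, and we can choose which. We name the registers $r=1$ and $r=3$, after the phases in which they move.

Throughout, phases and products are taken modulo $5$, and
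\[
r\in\{1,3\},\qquad e\in\{0,1\},\qquad c,c'\in Q,\qquad \delta\in\Delta:=\{-1,0,1\}^2 .
\]
The set $T$ has one node for each of the following labels.
\[
\begin{array}{l|l|l}
\text{labels}&\text{owners}&\text{purpose}\\\hline
A^r_n,\ B^r_n(c)&2n,\ 2n+1&\text{register $r$ is set and shows tile $c$}\\
D_n(\delta)&2n+1&\text{the two positions differ by $\delta$}\\
M_n&2n+1&\text{proceed to phase $n+1$}\\
Z^r_0,\ Z^r_1&2r,\ 2r+1&\text{direction in which register $r$ moves}\\
\hat M_n,\ \hat Z^r_1&2n,\ 2r-1&\text{certify that $M_n$ and $Z^r_1$ are safe}
\end{array}
\]
We abbreviate $B^r_n:=\bigvee_{c}B^r_n(c)$, $C^r_n:=A^r_n\wedge B^r_n$ and $C_n:=C^1_n\wedge C^3_n$. These are conditions in the sense of Section~\ref{sec:switch}.

\begin{definition}
A set $R$ of patterns on $T$ is \bfe{$\dom$-correct} if
\begin{enumerate}[(P1)]
\item each of the labels $\hat M_n$ and $\hat Z^r_1$ is displayed by some pattern in $R$,
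\item some pattern in $R$ satisfies $C_0\wedge D_0(0)$,
\end{enumerate}
and every pattern in $R$ satisfies all instances of the following rules:
\begin{enumerate}[(R1)]
\item $\hat M_n\Ra M_n$ and $\hat Z^r_1\Ra Z^r_1$;
\item $\neg\,(A^r_n\wedge B^r_n(c)\wedge B^r_n(c'))$, for $c\ne c'$;
\item $A^r_n\wedge B^r_n(c)\wedge M_n\Ra A^r_{n+1}\wedge B^r_{n+1}(c)$, for $n\ne r$;
\item $A^r_r\wedge B^r_r(c)\wedge M_r\wedge Z^r_e\Ra A^r_{r+1}\wedge\bigvee_{c':(c,c')\in Q_e}B^r_{r+1}(c')$;
\item $C^r_{r-1}\wedge M_{r-1}\Ra Z^r_0$;
\item $B^r_{n-1}\wedge M_{n-1}\wedge B^r_n\Ra A^r_n$, for $n\in\{1,3\}$ and both values of $r$;
\item $C_n\wedge M_n\wedge D_n(\delta)\Ra D_{n+1}(\delta)$, for $n\notin\{1,3\}$,\\
$C_1\wedge M_1\wedge D_1(\delta)\wedge Z^1_e\Ra D_2(\delta+d_e)$, if $\delta+d_e\in\Delta$,\\
$C_3\wedge M_3\wedge D_3(\delta)\wedge Z^3_e\Ra D_4(\delta-d_e)$, if $\delta-d_e\in\Delta$;
\item $C_0\wedge D_0(0)\wedge B^1_0(c)\Ra B^3_0(c)$.
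\end{enumerate}
\end{definition}

We show that some $\dom$-correct set is realizable iff $\dom$ has a periodic tiling.

\subsection{From a network to a tiling}

\begin{theorem}\label{thm:sound}
If a network, with any number of products, realizes a $\dom$-correct set, then $\dom$ has a periodic tiling.
\end{theorem}

Fix such a network. A label of a product $s$ that is displayed by some outcome is displayed by $top^s$. So by (P1) and (R1), $M_n$ is safe from $2n$, and $Z^r_1$ is safe from $2r-1$. Define the following maps on outcomes, where $e,f\in\{0,1\}$:
\[
F_n:=\Phi_{2n,\,2n+1},\qquad U_r:=\Phi_{2r-1,\,2r+1},\qquad
H_{ef}:=F_4\,F_3\,U_3^{f}\,F_2\,F_1\,U_1^{e}\,F_0 .
\]
Maps are composed from right to left, $U_r^1=U_r$, and $U_r^0$ is the identity. By (R2), an outcome $x$ that satisfies $C^r_0$ displays $B^r_0(c)$ for exactly one $c$, which we denote by $tile^r(x)$. We need two lemmas.

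\begin{lemma}\label{lem:round}
Suppose that the outcome $x$ satisfies $C_0$. Then so does $H_{ef}(x)$, and $(tile^1(x),tile^1(H_{ef}(x)))\in Q_e$. If moreover $x$ displays $D_0(\delta)$, and $\delta+d_e$ and $\delta+d_e-d_f$ lie in $\Delta$, then $H_{ef}(x)$ displays $D_0(\delta+d_e-d_f)$.
\end{lemma}
\begin{proof}
The map $F_n$ preserves the labels of $2n$ and $2n+1$ and adds $M_n$. So by (R3), (R5) and (R7), $F_0(x)$ satisfies $C_0\wedge M_0\wedge C_1\wedge Z^1_0$, and the tiles and the difference $\delta$ pass unchanged to phase $1$.

The map $U_1$ preserves $B^r_0$, $M_0$, $B^r_1(c)$ and $D_1(\delta)$, and adds $Z^1_1$. By (R6) the resulting outcome again displays $A^1_1$ and $A^3_1$. So for both values of $e$, the outcome $U_1^eF_0(x)$ satisfies $C_1\wedge Z^1_e$, with the same tiles and difference.

By (R3), (R4) and (R7), applying $F_1$ now yields $C_2$. The tile of register $1$ is replaced by a $Q_e$-successor, and the difference by $\delta+d_e$. The same argument applies to $F_3U_3^fF_2$, which yields $C_4$, leaves the tile of register $1$ unchanged and subtracts $d_f$ from the difference. Finally, $F_4$ passes everything unchanged to phase $0$.
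\end{proof}

The next lemma states that neither register learns the moves of the other.

\begin{lemma}\label{lem:blind}
For all $e,e',f,f'\in\{0,1\}$ and all outcomes $x,y$,
\[
x\sim_{C^1_0}y\ \Ra\ H_{ef}(x)\sim_{C^1_0}H_{ef'}(y),\qquad
x\sim_{C^3_0}y\ \Ra\ H_{ef}(x)\sim_{C^3_0}H_{e'f}(y).
\]
\end{lemma}
\begin{proof}
Fix a register $r$, let $q$ be the other one, and write $\sim_n$ for $\sim_{C^r_n}$. For $n\in\{1,3\}$ put $\Lambda_n:=B^r_{n-1}\wedge M_{n-1}\wedge B^r_n$. The labels in $\Lambda_n$ are owned by $2n-1$ and $2n+1$, and $\Lambda_n\Ra C^r_n$ holds in all outcomes by (R6). We prove three facts.

\smallskip\noindent
(a) \emph{If $n\ne r$ and $x\sim_n y$, then $F_n(x)\sim_{n+1}F_n(y)$.}

This follows from (R3) and Lemma~\ref{lem:transfer}(i) with $\mu=M_n$.

\smallskip\noindent
(b) \emph{If $x\sim_{r-1}y$, then $F_rU_r^eF_{r-1}(x)\sim_{r+1}F_rU_r^eF_{r-1}(y)$.}

Put $\Gamma_e:=C^r_r\wedge Z^r_e$. By (R3) and (R5), $C^r_{r-1}\wedge M_{r-1}$ implies both $\Gamma_0$ and $\Lambda_r$. So by Lemma~\ref{lem:transfer}(i), $F_{r-1}(x)$ and $F_{r-1}(y)$ are related by both $\sim_{\Gamma_0}$ and $\sim_{\Lambda_r}$. As $\Lambda_r\wedge Z^r_1$ implies $\Gamma_1$, the same lemma with $\mu=Z^r_1$ shows that their images under $U_r$ are related by $\sim_{\Gamma_1}$. Thus for both values of $e$,
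\[
U_r^eF_{r-1}(x)\sim_{\Gamma_e}U_r^eF_{r-1}(y).
\]
The labels in $\Gamma_e$ are owned by $2r$ and $2r+1$, and $\Gamma_e\wedge M_r$ implies $C^r_{r+1}$ by (R4). One more application of Lemma~\ref{lem:transfer}(i) gives (b).

\smallskip\noindent
(c) \emph{If $x\sim_{q-1}y$, then $U_q^{f}F_{q-1}(x)\sim_qU_q^{f'}F_{q-1}(y)$ for all $f,f'$.}

Since $q-1\ne r$, fact (a) gives $F_{q-1}(x)\sim_qF_{q-1}(y)$. Both of these outcomes satisfy $\Lambda_q$. So by Lemma~\ref{lem:transfer}(ii), applying $U_q$ to either of them does not change its $\sim_q$-class.

\smallskip
For $r=1$ now apply (b), (c), (a), (a) in this order. For $r=3$ apply (c), (a), (b), (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Let $x^0$ be an outcome given by (P2). For binary words $u,v$ of the same length $j$ put
\[
x(u,v):=H_{u_jv_j}\cdots H_{u_1v_1}(x^0).
\]
This outcome satisfies $C_0$ by Lemma~\ref{lem:round}. Two outcomes directly linked by $C^r_0$ display a common label $B^r_0(c)$, so $tile^r$ is constant on each $\sim_{C^r_0}$-class. By Lemma~\ref{lem:blind} and induction on $j$, the tile $tile^1(x(u,v))$ depends only on $u$, and $tile^3(x(u,v))$ depends only on $v$. Denote them by $\sigma^1(u)$ and $\sigma^3(v)$.

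Suppose that $v$ equals $u$, or results from $u$ by exchanging two adjacent letters. Follow the difference through the rounds using Lemma~\ref{lem:round}. It starts at $0$, takes only the values $0$, $d_0$, $d_1$ and $\pm(d_0-d_1)$, and ends at $0$. So $x(u,v)$ displays $D_0(0)$, and $\sigma^1(u)=\sigma^3(v)$ by (R8). Hence $\sigma^1=\sigma^3$, and this function is invariant under permutations of the letters.

Let $\tau(i,j)$ be its value on the words with $i$ zeros and $j$ ones. By Lemma~\ref{lem:round}, $(\tau(g),\tau(g+d_e))\in Q_e$ for all $g\in\mathbb{N}^2$ and both $e$. Further,
\[
\tau(i,j)=tile^1\bigl(H_{11}^{\,j}H_{00}^{\,i}(x^0)\bigr)=tile^1\bigl(H_{00}^{\,i}H_{11}^{\,j}(x^0)\bigr).
\]
The set of outcomes is finite, so for some $\ell\ge1$ both $H_{00}^{2\ell}=H_{00}^{\ell}$ and $H_{11}^{2\ell}=H_{11}^{\ell}$. Then $\tau(2\ell,j)=\tau(\ell,j)$ and $\tau(i,2\ell)=\tau(i,\ell)$ for all $i,j$. So the restriction of $\tau$ to $\{\ell,\dots,2\ell-1\}^2$ yields a periodic tiling.
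\end{proof}

\subsection{From a tiling to a network}

\begin{theorem}\label{thm:complete}
If $\dom$ has a periodic tiling, then some plain network realizes a $\dom$-correct set.
\end{theorem}

The difficulty is that the rules must hold in \emph{all} outcomes, however the products obstruct each other. The following construction reduces this to a finite check.

A \bfe{system of claims} is a finite set whose elements are called claims. Each claim $\alpha$ has an owner $o(\alpha)\in\ZZ_5$ and an ordered list of distinct claims, its \bfe{rivals}. We require that being rivals is symmetric and that rivals have different owners.

We associate with such a system a plain network. For each product there is a \emph{seed}, a node that has initially adopted it. Every other node has threshold $1/|N(i)|$, so that one neighbour suffices for an adoption. For each unordered pair of rivals $\alpha,\beta$ there is a node $[\alpha\beta]$ with product set $\{o(\alpha),o(\beta)\}$. For each claim $\alpha$, with list $\beta_1,\dots,\beta_j$, there is a path
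\[
h_0\to[\alpha\beta_1]\to h_1\to[\alpha\beta_2]\to\dots\to[\alpha\beta_j]\to h_j .
\]
Here $h_0$ is the seed of $o(\alpha)$, and $h_1,\dots,h_j$ are new nodes used only by $\alpha$. The product set of $h_i$ consists of $o(\alpha)$ and one product different from $o(\alpha)$ and $o(\beta_i)$. So $h_i$ can only ever adopt $o(\alpha)$, and a product cannot cross from one path to another. We call $\alpha$ \bfe{complete} in a state if $h_j$ has adopted $o(\alpha)$. In that case the whole path has adopted $o(\alpha)$.

\begin{lemma}\label{lem:claims}
\mbox{}
\begin{enumerate}[(i)]
\item The claims in a given set are all complete in some outcome iff no two of them are rivals.
\item Consider an outcome and a claim $\alpha$. If on the list of each rival of $\alpha$ some complete claim precedes $\alpha$, then $\alpha$ is complete.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Two rivals need the same node for different products. The paths of claims that are not rivals meet only in seeds, so they can be traversed first.

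(ii) Suppose not, and take the first node on the path of $\alpha$ that has not adopted $o(\alpha)$. In an outcome this node cannot be undecided. So it is a node $[\alpha\beta]$ that has adopted $o(\beta)$. Then $o(\beta)$ has traversed the path of $\beta$ up to this node. In particular it holds $[\beta\gamma]$ for every $\gamma$ that precedes $\alpha$ on the list of $\beta$. So no such $\gamma$ is complete, a contradiction.
\end{proof}

When applying (ii), we say that the complete claim \bfe{stops} the rival.

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Let $\tau:\ZZ_\ell^2\to Q$ be a periodic tiling. A \emph{value} is a pair $v=(pos(v),dir(v))\in\ZZ_\ell^2\times\{0,1\}$. For a value $u$ of register $r$ in phase $n$ and a value $v$ of that register in phase $n+1$, we write $u\to v$ if
\[
n\ne r\text{ and }v=u,\qquad\text{or}\qquad n=r\text{ and }pos(v)=pos(u)+d_{dir(v)} .
\]

\noindent\emph{The claims.}
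We use claims $a^r_n(v)$, $b^r_n(v)$, $m_n$ and $z^r_e$, each owned by the owner of the labels with the corresponding capital letter and indices. The claims $m_n$ are shared by the registers. Apart from them, claims of different registers are never rivals, so we omit the superscript $r$.

The lists are given below. Semicolons separate consecutive blocks, and the order within a block is arbitrary. A star stands for all values and, on the list of $m_n$, also for both registers. The entries in square brackets are present only if $n=r+1$.
\[
\begin{array}{r@{\ :\quad}l}
a_n(v)& m_{n-2};\ \ b_{n-1}(u),\,u\not\to v;\ \ [z_{1-dir(v)}];\ \ b_n(u),\,u\ne v\\[1.5mm]
b_n(v)& m_{n+1};\ \ m_{n+2};\ \ b_{n+2}(*);\ \ b_{n+3}(*);\ \ b_{n-1}(u),\,u\not\to v;\ \ [z_{1-dir(v)}];\\
\multicolumn{1}{c}{}& a_n(u),\,u\neq v;\ \ b_{n+1}(u),\,v\not\to u;\ \ a_{n+1}(u),\,v\not\to u\\[1.5mm]
m_n& m_{n+1};\ \ a_{n+2}(*);\ \ b_{n+3}(*);\ \ b_{n+4}(*);\ \ m_{n-1}\\[1.5mm]
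z_0& z_1;\ \ a_{r+1}(u),\,b_{r+1}(u)\text{ with }dir(u)=1\\[1.5mm]
z_1& m_{r+1};\ \ b_{r+2}(*);\ \ b_{r+3}(*);\ \ a_{r+4}(*);\ \ z_0;\\
\multicolumn{1}{c}{}& a_{r+1}(u),\,b_{r+1}(u)\text{ with }dir(u)=0
\end{array}
\]
We also append $z_1$ to the lists of $m_{r+1}$, $b_{r+2}(*)$, $b_{r+3}(*)$ and $a_{r+4}(*)$. Being rivals is then symmetric.

Next, we give each $m_n$ a \emph{twin} $\hat m_n$, owned by $2n$, and each $z^r_1$ a twin $\hat z^r_1$, owned by $2r-1$. We first insert each twin immediately before its original, on every list on which the original occurs. Then we give each twin a copy of the list of its original. This preserves symmetry.

Rivals have different owners, as the following table shows. It records owners minus $2n$ in the first three columns and owners minus $2r$ in the last two. The appended entries are covered by the last column.
\[
\begin{array}{l|c|c|c|c|c}
&a_n(v)&b_n(v)&m_n,\hat m_n&z_0&z_1,\hat z_1\\\hline
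\text{owners}&0&1&1,0&0&1,4\\
\text{owners of rivals are among}&1,2,3,4&0,2,3,4&2,3,4&1,2,3,4&0,2,3
\end{array}
\]

\noindent\emph{The labels.}
We add the nodes of $T$ so that in every outcome
\begin{itemize}
\item $A^r_n$ is displayed iff some $a^r_n(v)$ is complete,
\item $B^r_n(c)$ is displayed iff some $b^r_n(v)$ with $\tau(pos(v))=c$ is complete,
\item $D_n(\delta)$ is displayed iff some $b^1_n(v)$ and $b^3_n(v')$ with $pos(v)-pos(v')\equiv\delta\pmod\ell$ are both complete,
\item $M_n$, $\hat M_n$, $Z^r_e$ and $\hat Z^r_1$ are displayed iff the corresponding claims are complete.
\end{itemize}
These are disjunctions of conjunctions of last nodes of paths, all with the owner of the label. We compute a conjunction by a node with threshold $1$ and a disjunction by a node with threshold $1/|N(i)|$. The product set of each new node consists of the owner and one other product, which none of its neighbours can ever adopt. For an empty disjunction, the only neighbour is the seed of a third product. The network remains plain, and the new nodes do not affect the claims.

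\smallskip\noindent\emph{Verification.}
Properties (P1) and (P2) follow from Lemma~\ref{lem:claims}(i). For (P2), use the claims $a^1_0(v)$, $b^1_0(v)$, $a^3_0(v)$, $b^3_0(v)$ with a common $v$. Now fix an outcome.

(R1) A complete twin stops every rival of its original.

(R2), (R8) The claims $a_n(v)$ and $b_n(u)$ are rivals for $u\ne v$. So if $C^r_n$ holds, then exactly one $a^r_n(v)$ and exactly one $b^r_n(u)$ are complete, and $u=v$. Both rules follow.

For the remaining rules we need not mention twins as rivals, since whatever stops a claim also stops its twin.

(R3), (R4), (R7) Suppose that $a_n(v)$, $b_n(v)$ and $m_n$ are complete and, if $n=r$, that $z_e$ is complete as well. Let $w$ be the value with $v\to w$ and, if $n=r$, with $dir(w)=e$. As $\tau$ is a tiling, all three rules follow once we show that $a:=a_{n+1}(w)$ and $b:=b_{n+1}(w)$ are complete. We apply Lemma~\ref{lem:claims}(ii). The following table lists all their rivals.
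\[
\begin{array}{l|l|l}
\text{rival}&\text{of}&\text{stopped by}\\\hline
m_{n-1}&a&m_n\\
m_{n+2}&b&b_n(v)\\
m_{n+3}&b&a_n(v)\\
b_{n+3}(*),\ b_{n+4}(*)&b&m_n\\
b_n(u),\ u\not\to w&a,b&a_n(v),\text{ since }u\ne v\\
b_{n+1}(u),\ u\ne w&a&b_n(v)\text{ if }v\not\to u,\text{ and otherwise }z_e\\
a_{n+1}(u),\ u\ne w&b&b_n(v)\text{ if }v\not\to u,\text{ and otherwise }z_e\\
b_{n+2}(u),\ w\not\to u&b&b_n(v)\\
a_{n+2}(u),\ w\not\to u&b&m_n\\
z_{1-e},\text{ if }n=r&a,b&z_e\\
z_1,\text{ if }n=r+1&b&m_n\\
z_1,\text{ if }n=r+2&b&b_n(v)\\
z_1,\text{ if }n=r+3&a&b_n(v)
\end{array}
\]
In the sixth and seventh rows we used that $v\to u$ and $u\neq w$ together imply $n=r$ and $dir(u)=1-e$.

(R5) Suppose that $a_{r-1}(v)$, $b_{r-1}(v)$ and $m_{r-1}$ are complete. Among the rivals of $z_0$, the claim $z_1$ is stopped by $a_{r-1}(v)$, each $a_{r+1}(u)$ by $m_{r-1}$, and each $b_{r+1}(u)$ by $b_{r-1}(v)$. So $z_0$ is complete.

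(R6) Let $n\in\{1,3\}$ and suppose that $b_{n-1}(v')$, $m_{n-1}$ and $b_n(v)$ are complete. Complete claims are not rivals, so $v'\to v$. As $n-1\ne r$, this means $v'=v$. Since $r\pm1\in\{0,2,4\}$, neither $z_0$ nor $z_1$ is a rival of $a_n(v)$. Its rival $m_{n-2}$ is stopped by $m_{n-1}$. For $u\ne v$, its rival $b_{n-1}(u)$ is stopped by $b_n(v)$, and its rival $b_n(u)$ by $b_{n-1}(v)$. So $a_n(v)$ is complete.
\end{proof}

\subsection{Undecidability and the number of hidden nodes}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\dom$, there are finitely many sets of patterns on $T$ over $\ZZ_5$, and we can list the $\dom$-correct ones. If $\dom$ has a periodic tiling, then one of them is realized by a plain network, by Theorem~\ref{thm:complete}. Unused products can be added to this network at will. If $\dom$ has no periodic tiling, then none of the sets is realized by any network, by Theorem~\ref{thm:sound}. So an algorithm for any of the stated problems, run on each listed set, would decide whether $\dom$ has a periodic tiling. This contradicts Theorem~\ref{thm:GK}.
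\end{proof}

The following consequence contrasts with the bound in Theorem~\ref{thm:two}.

\begin{corollary}
Let $k\ge5$. There is no computable function $f$ such that every set of patterns on a set $T$ that is realizable with $k$ products is realizable with $k$ products and at most $f(|T|)$ hidden nodes.
\end{corollary}
\begin{proof}
The outcomes of a network are determined by its graph, its product sets and, for each node and product, the family of sets of neighbours that meet the threshold. For a bounded number of nodes there are finitely many such descriptions. Whether a description arises from some weights and thresholds amounts to solving a finite system of strict and weak linear inequalities, which is decidable. So a computable $f$ would allow us to decide \textbf{REALIZATION($k$)} by exhaustive search.
\end{proof}

\section{Conclusions and future work}

We asked which sets of adoption patterns can be explained by a social network with hidden nodes. With two products, the only restriction is that each product has a best case that is also the worst case for its competitor. With five products, no algorithm answers the question, although each network is finite and each of its runs has at most linear length. We mention three open directions.

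\paragraph{Three and four products}
We do not know whether \textbf{REALIZATION(3)} and \textbf{REALIZATION(4)} are decidable. Our construction passes the registers around a cycle of pairs of products in which consecutive pairs are disjoint. With four products each pair is disjoint from only one other pair, so a different idea is needed.

\paragraph{Other kinds of data}
One could also be given the outcomes for each subset of the products on offer, or for several choices of initial adopters. It would be interesting to know the least number of products for which such data lead to undecidability.

\paragraph{Restricted graphs}
We placed no restrictions on the graph formed by the hidden nodes. Theorem~\ref{thm:sound} applies to every class of networks, so undecidability carries over to any class for which Theorem~\ref{thm:complete} can be proved. Natural classes to examine are the acyclic networks and those in which influence is symmetric.

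\end{document}
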